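\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Optimal Distortion of Second-Order Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order learner expresses its epistemic uncertainty through a distribution on probability distributions. Bengs, H\"ullermeier and Waegeman (2023) argued that loss minimisation does not make such a learner report its belief, based on two classes of losses that see one label per instance. We give a sharp quantitative form of this impossibility, valid for all losses and any number $k$ of labels per instance. The distortion of a loss is the largest Wasserstein distance between a belief and a report that scores at least as well as the belief itself. Up to universal constants, the least possible distortion is $\min\{1,K/k\}$ for classification with $K$ classes, $\log(k+1)/k$ for regression on $[0,1]$, and $k^{-1/D}$ for regression on $[0,1]^D$ with $D\ge2$. The upper bounds follow from one dimension-free comparison inequality. The logarithm in scalar regression is shown to be necessary by a multiscale construction.
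\end{abstract}

\section{Introduction}

A probabilistic prediction describes the randomness of an outcome, but does not say how well the learner knows the underlying probabilities. Second-order predictors are meant to supply this information. For each instance, they return a distribution $Q$ over the candidates $p$ for the conditional law of the label. The spread of $Q$ is then read as epistemic uncertainty.

Can a loss function make a learner report the $Q$ it believes in? \citet{BHW} introduced second-order scoring rules to study this question. Their negative results for classification and regression concern losses that see one label and satisfy one of two conditions, which do not cover all losses. For strict propriety, no condition is needed: the expected loss depends on the belief only through the predictive distribution of the label. This principle already appears in \citet[Lemma~1]{FCK}.

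Later work therefore uses several conditionally independent labels per instance. \citet{Johnson} use pairs. \citet{Ahdritz} use $k$ labels and show that, for a finite label set, calibration of order $k$ approaches calibration of the whole second-order distribution at rate $k^{-1/2}$. The sharpest related results we know come from mixture learning. For binary labels, the law of $k$ labels determines $Q$ up to Wasserstein distance $\Theta(1/k)$ \citep{RSS,LRSS,TKV}. The last two papers also treat higher dimensions, without determining the optimal dependence on the dimension. In regression, the first-order distributions form an infinite-dimensional space. The best earlier bound we know there is $O(k^{-1/2})$, which comes from replacing $p$ by the empirical measure of the labels (see \citet{Bassetti} for comparisons of this kind).

In this paper, we ask how close to strictly proper a second-order loss with $k$ labels can be. We call $\rho_k(\cY)$ the smallest radius such that, for some loss, every report farther than this from the learner's belief has strictly larger expected loss than the belief. Our main results, Theorems~\ref{thm:class} and~\ref{thm:reg}, show that
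\[
\rho_k(\{y_1,\dots,y_K\})\asymp\min\Big\{1,\frac Kk\Big\},\qquad
\rho_k([0,1])\asymp\frac{\log(k+1)}{k},\qquad
\rho_k([0,1]^D)\asymp k^{-1/D}\quad(D\ge2),
\]
with constants independent of $k$, $K$ and $D$. The principal new result is the one for $[0,1]$. It improves both the upper bound $k^{-1/2}$ and the lower bound $1/k$ inherited from binary labels, and closes the gap between them.

\section{Setting and Notation}

We fix an instance and omit it from the notation. The label space is a compact metric space $(\cY,d_0)$. As in \citet{BHW}, $\PP_1(\cY)$ denotes the Borel probability measures on $\cY$, and $\PP_2(\cY)$ those on $\PP_1(\cY)$. We write $\langle p,g\rangle=\int g\dd p$ and use $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\paragraph{Distances}
Let $d_1$ be the $1$-Wasserstein distance on $\PP_1(\cY)$ with cost $d_0$, and $d_2$ the $1$-Wasserstein distance on $\PP_2(\cY)$ with cost $d_1$. Thus $d_2(Q,Q')$ is the least value of $\E\, d_1(p,p')$ over couplings of $p\sim Q$ and $p'\sim Q'$. By Kantorovich--Rubinstein duality,
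\begin{equation}\label{eq:KR}
d_2(Q,Q')=\sup\big\{\E_QF-\E_{Q'}F:\ F\text{ is $1$-Lipschitz for }d_1\big\},
\end{equation}
and likewise for $d_1$.

\begin{example}[Classification]
On $\cY=\{y_1,\dots,y_K\}$ we use the discrete metric. Then $d_1(p,p')=\frac12\sum_y|p(y)-p'(y)|$ is the total variation distance.
\end{example}

\begin{example}[Regression]
On $\cY=[0,1]^D$ we use the maximum norm. For $D=1$, we have $d_1(p,p')=\int_0^1|F_p(t)-F_{p'}(t)|\dd t$, where $F_p$ is the distribution function of $p$.
\end{example}

\paragraph{Repeated Labels}
A learner with belief $Q$ expects $k$ labels to arise by drawing $p\sim Q$ and then sampling $k$ times independently from $p$. Their joint law is
\[
M_k(Q)=\int p^{\otimes k}\dd Q(p)\in\PP_1(\cY^k).
\]
A \emph{polynomial of degree at most $n$} on $\PP_1(\cY)$ is a complex linear combination of products of at most $n$ factors $\langle p,g\rangle$, each with a bounded measurable $g$. If $M_k(Q)=M_k(Q')$, then every polynomial of degree at most $k$ has the same mean under $Q$ and $Q'$.

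\section{Scoring Rules for First-order Losses}

We need only one standard fact from the first-order theory \citep{GR}. For a compact metric space $\Omega$, a loss $L_1$ on $\PP_1(\Omega)\times\Omega$ induces the scoring rule $S_1(\hat\mu,\mu)=\E_{Y\sim\mu}L_1(\hat\mu,Y)$. The rule is \emph{strictly proper} if $S_1(\hat\mu,\mu)>S_1(\mu,\mu)$ whenever $\hat\mu\ne\mu$.

Bounded strictly proper rules always exist. Take a dense sequence $(g_j)_{j\ge1}$ in the unit ball of the real continuous functions on $\Omega$, and set
\begin{equation}\label{eq:quad}
L_1(\hat\mu,y)=\sum_{j\ge1}2^{-j}\big(\langle\hat\mu,g_j\rangle-g_j(y)\big)^2.
\end{equation}
Then $S_1(\hat\mu,\mu)-S_1(\mu,\mu)=\sum_j2^{-j}\langle\hat\mu-\mu,g_j\rangle^2$, which vanishes only for $\hat\mu=\mu$.

\section{Scoring Rules for Second-order Losses}\label{sec:second}

For $k=1$, the following definition is that of \citet{BHW}.

\begin{definition}
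A \emph{second-order loss with $k$ labels} is a map $L_2:\PP_2(\cY)\times\cY^k\to[-\infty,\infty]$, measurable in its second argument, for which
\[
S_2(\hat Q,Q)=\int_{\cY^k}L_2(\hat Q,\mathbf y)\dd M_k(Q)(\mathbf y)
\]
exists in $[-\infty,\infty]$ for all $\hat Q,Q$. The loss and its scoring rule $S_2$ are \emph{proper} if $S_2(\hat Q,Q)\ge S_2(Q,Q)$ always holds, and \emph{strictly proper} if the inequality is strict for $\hat Q\neq Q$.
\end{definition}

A failure of strict propriety is harmless if the competing reports are all close to the belief. This suggests measuring its extent.

\begin{definition}
The \emph{distortion} of $L_2$ is
\[
\dis(L_2)=\sup\big\{d_2(\hat Q,Q):\ \hat Q,Q\in\PP_2(\cY),\ S_2(\hat Q,Q)\le S_2(Q,Q)\big\}.
\]
The \emph{optimal distortion} $\rho_k(\cY)$ is the infimum of $\dis(L_2)$ over all losses with $k$ labels.
\end{definition}

A loss is strictly proper exactly when its distortion is zero. The infimum includes improper, discontinuous and regularised losses. The next statement expresses $\rho_k$ without reference to losses, by the principle of \citet{FCK}. All proofs for this section are in Appendix~\ref{app:second}.

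\begin{proposition}\label{prop:char}
For every $k\ge1$,
\[
\rho_k(\cY)=\sup\{d_2(Q,Q'):\ M_k(Q)=M_k(Q')\}.
\]
This distortion is attained by the bounded proper loss $L_2(Q,\mathbf y)=L_1(M_k(Q),\mathbf y)$, where $L_1$ is the loss \eqref{eq:quad} on $\Omega=\cY^k$.
\end{proposition}

\begin{example}\label{ex:proper}
Proper losses exist already for $k=1$, so a general impossibility result has to concern strict propriety. For $K=2$, the Brier score of the mean prediction,
\[
L_2(Q,y)=2\big(1-\E_{p\sim Q}[p(y)]\big)^2,
\]
is proper, continuous in $Q$, and strictly decreasing in $\E_{p\sim Q}[p(y)]$. It therefore meets condition~(i) of Theorem~5.1 in the January 2023 version of \citet{BHW}. The conclusion of that case must be read with ``strictly proper'' in place of ``proper''.
\end{example}

Our tool for upper bounds is the following inequality. It does not depend on the dimension $m$ except through $w$.

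\begin{theorem}\label{thm:width}
Let $\phi:\cY\to\R^m$ be measurable, take finitely many values and satisfy $|\phi(y)|\le1$. Write $\phi(p)=\int\phi\dd p$. Suppose that a seminorm $\|\cdot\|$ on $\R^m$ and a number $\eta\ge0$ satisfy
\[
d_1(p,p')\le\|\phi(p)-\phi(p')\|+\eta\qquad\text{for all }p,p'\in\PP_1(\cY).
\]
Let $w=\E\|\xi\|$ for $\xi\sim\mathrm N(0,I_m)$. Then, for every $k\geq1$,
\[
\rho_k(\cY)\le\frac{Cw}{k}+\eta.
\]
\end{theorem}

The proof adapts ideas from quantum mean estimation: encoding a mean in phases and applying a Fourier transform \citep{Jordan,CHJ}, and splitting a variable by magnitude \citep{Heinrich}. As in the polynomial method \citep{Beals}, degree takes the place of the number of queries. The bounds of \citet{CHJ} contain logarithmic factors, which would hide the rate we are after. We give a direct argument that avoids them and uses no quantum computation.

For lower bounds, we start from a standard dimension count.

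\begin{lemma}\label{lem:split}
Let $A$ be a finite set, and $V$ a linear space of real functions on $A$ that contains the constants and has dimension less than $\#A$. Then there are two probability measures on $A$ with disjoint supports under which every function in $V$ has the same mean.
\end{lemma}

\section{Non-existence of Nearly Strictly Proper Scoring Rules}\label{sec:main}

We now determine the order of $\rho_k$. Each lower bound is an impossibility theorem for all losses. Each upper bound shows that it cannot be improved by more than a constant factor.

\subsection{Classification}

\begin{theorem}\label{thm:class}
Let $\cY=\{y_1,\dots,y_K\}$ with $K\ge2$. For every $k\ge1$,
\[
\frac1{4e}\cdot\frac{K-1}{k+K-1}\ \le\ \rho_k(\cY)\ \le\ \min\Big\{1,\frac{CK}{k}\Big\}.
\]
Moreover, $\rho_1(\cY)=1-1/K$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Apply Theorem~\ref{thm:width} with $\phi(y_j)$ the $j$th unit vector of $\R^K$, $\|u\|=\frac12\sum_j|u_j|$ and $\eta=0$. Then $w\le K/2$. Also $d_2\le1$.

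\emph{Lower bound.} Put $m=K-1$ and $\varepsilon=m/(4e(k+m))$, and identify $\PP_1(\cY)$ with the $m$-dimensional simplex $\Delta$. Let $A\subset\Delta$ be a maximal set with pairwise $d_1$-distances greater than $\varepsilon$. It is finite by compactness.

If $d_1(p,p')\le\varepsilon$, then splitting $p-p'$ into positive and negative parts shows that $p-p'\in\varepsilon(\Delta-\Delta)$. So $\#A$ translates of $\varepsilon(\Delta-\Delta)$ cover $\Delta$. The inequality of \citet{RS} states that $\mathrm{vol}(B-B)\le\binom{2m}{m}\mathrm{vol}(B)$ for every $m$-dimensional convex body $B$. Since $\binom{2m}m<4^m$,
\[
\#A>(4\varepsilon)^{-m}=\Big(\frac{e(k+m)}m\Big)^m\ge\binom{k+m}{m}.
\]
The right-hand side is the dimension of the space of polynomials of degree at most $k$ on $\Delta$. Lemma~\ref{lem:split} gives $Q,Q'$ with $M_k(Q)=M_k(Q')$ and disjoint supports in $A$. Hence $d_2(Q,Q')\ge\varepsilon$, and Proposition~\ref{prop:char} applies.

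\emph{One label.} Suppose $M_1(Q)=M_1(Q')=\mu$, and draw $p\sim Q$ and $p'\sim Q'$ independently. We have
\[
d_1(p,p')=1-\sum_y\min\{p(y),p'(y)\}\le1-\sum_yp(y)p'(y).
\]
Taking expectations gives $d_2(Q,Q')\le1-\sum_y\mu(y)^2\le1-1/K$. Equality holds for uniform $\mu$, $Q=\delta_\mu$ and $Q'=K^{-1}\sum_y\delta_{\delta_y}$.
\end{proof}

Thus, for small $\varepsilon$, distortion $\varepsilon$ takes $\Theta(K/\varepsilon)$ labels per instance. In particular, no fixed number of labels gives small distortion for all numbers of classes. For $K=2$ we recover the known rate. The upper bound in this theorem could also be derived from the Jackson theorem on the sphere of \citet{NS}, by substituting $p(y)=x_y^2$. It is in regression that we need the generality of Theorem~\ref{thm:width}.

\subsection{Regression}

\begin{theorem}\label{thm:reg}
For every $k\ge1$, the following hold.
\begin{enumerate}[label=(\roman*)]
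\item $\displaystyle c\,\frac{\log(k+1)}k\le\rho_k([0,1])\le C\,\frac{\log(k+1)}k$. Moreover, $\rho_1([0,1])=1/2$.
\item $c\,k^{-1/D}\le\rho_k([0,1]^D)\le C\,k^{-1/D}$ for every $D\ge2$.
\end{enumerate}
\end{theorem}

The lower bound in (i) perturbs the uniform density at about $\log k$ scales. It uses two lemmas, proved in Appendix~\ref{app:main}. The first rests on the Gilbert--Varshamov argument. We apply it within each scale and again across scales, as in a concatenated code \citep{Forney}.

\begin{lemma}\label{lem:code}
For every $n\ge1$ there are probability measures $\nu_n^+,\nu_n^-$ on $\{\pm1\}^n$ with two properties. Every product of at most $n/10$ coordinates has the same mean under both. Any point in the support of $\nu_n^+$ differs from any point in the support of $\nu_n^-$ in more than $n/10$ coordinates.
\end{lemma}

The second is a variant of the weak-type square function inequality of \citet{Burkholder}. Let $\cI_j$ be the partition of $[0,1)$ into half-open intervals of length $8^{-j}$. Each interval in $\cI_j$ has eight \emph{children} in $\cI_{j+1}$.

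\begin{lemma}\label{lem:weak}
Let $U$ be a real integrable function on $[0,1)$, and let $U_j$ be obtained by averaging $U$ over each interval of $\cI_j$. For $y\in I\in\cI_j$ put $\omega_j(y)=\max_I|U_{j+1}-U_j|$. Then, for all $J\ge1$ and $\lambda>0$,
\[
\lambda\,\Leb\Big\{y:\sum_{j=0}^{J-1}\omega_j(y)^2\ge\lambda^2\Big\}\le33\int_0^1|U|.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Case (i), upper bound.} We use the binary tree representation of prefix sums, known from private counting \citep{DNPR}. Let $J=\lceil\log_2(k+1)\rceil$. Index coordinates by the dyadic intervals $I$ of lengths $2^{-1},\dots,2^{-J}$. These are half-open, except that the last one of each length contains $1$. Set $\phi(y)_I=J^{-1/2}1_{\{y\in I\}}$, so that $|\phi(y)|=1$.

For $1\le i<2^J$, write $[0,i2^{-J})$ as the disjoint union of a family $\mathcal T_i$ of at most $J$ such intervals, and define
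\[
\|u\|=\sqrt J\,2^{-J}\sum_{i=1}^{2^J-1}\Big|\sum_{I\in\mathcal T_i}u_I\Big|.
\]
Then $\|\phi(p)-\phi(p')\|$ is the $d_1$-distance between $p$ and $p'$ after every label is rounded to the left endpoint of its interval of length $2^{-J}$. Hence we may take $\eta=2^{1-J}\le2/k$. For $u=\xi$, each inner sum is a centred Gaussian with variance at most $J$, so $w\le J$. Theorem~\ref{thm:width} gives $\rho_k\le CJ/k$.

\medskip
\emph{Case (i), lower bound.} Now put
\[
J=1+\lfloor\log_{16}k\rfloor,\qquad a=\frac1{40\sqrt J},\qquad Z=1+Ja^2\le2.
\]
Let $q$ be the least multiple of $8^{J-1}$ that is at least $200k/J$. Since $J8^{J-1}\le16^{J-1}\le k$,
\begin{equation}\label{eq:q}
200k/J\le q\le201k/J.
\end{equation}
Let $\cI=\cI_0\cup\dots\cup\cI_{J-1}$. For $I\in\cI$ of length $|I|$, the number $q_I=q|I|$ is a positive integer.

\smallskip
\emph{Step 1: a family of densities.} Let $h:[0,1)\to\mathbb C$ take the values
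\[
1,\ \ii,\ -1,\ -\ii,\ -\ii,\ -1,\ \ii,\ 1
\]
on the eight intervals of $\cI_1$, and let $G(t)=\int_0^th$. Then $G(0)=G(1)=0$ and $G(1-t)=-G(t)$, so $\int_0^1G=0$. Let $h_I$ and $G_I$ be $h$ and $G$ composed with the increasing affine map from $I$ onto $[0,1)$, and zero outside $I$.

For a family $z=(z_I)_{I\in\cI}$ of complex numbers of modulus one, define
\[
x_j=1+a\sum_{i<j}\sum_{I\in\cI_i}z_Ih_I\qquad(0\le j\le J).
\]
On $I\in\cI_j$ with $j<J$, the function $x_j$ has a constant value $x_I$. Put $\gamma_I=\overline{x_I}z_I$. On this interval, $|x_{j+1}|^2=|x_j|^2+a^2+2a\re(\gamma_Ih_I)$. Summing over $j$ gives
\[
|x_J|^2=Z+2a\sum_{I\in\cI}\re(\gamma_Ih_I).
\]
Thus $|x_J|^2/Z$ is the density of a probability measure $p_z$, with distribution function
\begin{equation}\label{eq:cdf}
F_{p_z}(t)=t+\frac{2a}Z\sum_{I\in\cI}|I|\re\big(\gamma_IG_I(t)\big).
\end{equation}

\smallskip
\emph{Step 2: two beliefs with the same law of $k$ labels.} Let $Q^\pm$ be the law of $p_z$ when $z$ is generated as follows.
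\begin{itemize}[nosep]
\item Draw $(\tau_0,\dots,\tau_{J-1})\sim\nu_J^\pm$.
\item Given $\tau$, draw $(s_I)_{I\in\cI_j}\sim\nu_{8^j}^{\tau_j}$, independently over $j$.
\item Given $\tau$ and $s$, draw $z_I$ uniformly from the solutions of $z_I^{q_I}=s_I$, independently over $I$.
\end{itemize}
At a fixed point of $[0,1)^k$, the density of $p_z^{\otimes k}$ is a linear combination of monomials $\prod_Iz_I^{n_I}$ with $n_I\in\mathbb Z$ and $\sum_I|n_I|\le2k$. This is because $x_J$ is affine in $z$ and $Z$ does not depend on $z$.

Given $\tau$ and $s$, such a monomial has mean zero unless $q_I$ divides $n_I$ for all $I$. In that case, its mean is $\prod_{I\in T}s_I$, where $T=\{I:n_I/q_I\text{ is odd}\}$. Since $\sum_{I\in T}q_I\le2k$, \eqref{eq:q} gives
\[
\sum_{j<J}8^{-j}\,\#(T\cap\cI_j)\le\frac{2k}q\le\frac J{100}.
\]
So at most $J/10$ levels $j$ have $\#(T\cap\cI_j)>8^j/10$. Call these levels heavy.

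Given $\tau$, the mean of $\prod_{I\in T}s_I$ is a product over $j$ of affine functions of $\tau_j$. By Lemma~\ref{lem:code}, the factor for level $j$ is constant unless $j$ is heavy. The product therefore has degree at most $J/10$ in $\tau$. By Lemma~\ref{lem:code} again, it has the same mean under $\nu_J^+$ and $\nu_J^-$. Hence $M_k(Q^+)=M_k(Q^-)$.

\smallskip
\emph{Step 3: separation of the coefficients.} Fix any possible outcomes $(\tau,s,z)$ and $(\tau',s',z')$ of the procedures for $Q^+$ and $Q^-$. Primes mark quantities built from $z'$. Let $N(y)$ be the number of intervals $I\in\cI$ that contain $y$ and have $s_I\ne s'_I$.

More than $J/10$ levels have $\tau_j\ne\tau'_j$. On each of them, more than a tenth of the signs differ. Hence $\int N\ge J/100$, and since $N\le J$,
\[
\Leb\{N\ge J/200\}\ge1/200.
\]
Under Lebesgue measure, $(x_j)$ is a martingale with $\int|x_J-1|^2=Ja^2=1/1600$. By Doob's inequality, $\max_j|x_j-1|\le1/2$ outside a set of measure at most $1/400$. So there is a set $B$ of measure at least $1/400$ on which $N\ge J/200$ and $\min_j|x_j|\ge1/2$.

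Fix $y\in B$, let $I_j\in\cI_j$ contain $y$, and put $\zeta_j=8^{-j}|z_{I_j}-z'_{I_j}|$ for $j<J$. If $s_I\ne s_I'$, then $(z_I/z_I')^{q_I}=-1$, and so $|z_I-z'_I|\ge2\sin(\pi/(2q_I))\ge2/q_I$. Therefore
\begin{equation}\label{eq:zeta}
|\zeta|\ge\frac2q\sqrt{\frac J{200}}.
\end{equation}
Next, $\gamma_I-\gamma'_I=\overline{x_I}(z_I-z'_I)+\overline{(x_I-x'_I)}\,z'_I$ and $|x_{I_j}-x'_{I_j}|\le a\sum_{i<j}8^i\zeta_i$. It follows that
\[
\tfrac12\zeta_j\le8^{-j}|\gamma_{I_j}-\gamma'_{I_j}|+a\sum_{i<j}8^{i-j}\zeta_i.
\]
By Young's convolution inequality, the last term has Euclidean norm at most $a|\zeta|/7$ as a vector indexed by $j$. Thus
\begin{equation}\label{eq:gamma}
\Big(\sum_{j<J}8^{-2j}|\gamma_{I_j}-\gamma'_{I_j}|^2\Big)^{1/2}\ge\Big(\frac12-\frac a7\Big)|\zeta|\ge\frac{|\zeta|}4.
\end{equation}

\smallskip
\emph{Step 4: separation of the distributions.} The averages of $16\re G$, $16\im G$ and $8-16t$ over the intervals of $\cI_1$ are
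\[
(1,2,1,0,0,-1,-2,-1),\quad(0,1,2,1,-1,-2,-1,0),\quad(7,5,3,1,-1,-3,-5,-7).
\]
These vectors are orthogonal to the constant vector. They are linearly independent, as their minor on coordinates $1,2,4$ equals $10$. So there is a universal $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\max_{I\in\cI_1}\Big|8\int_I\big(\alpha+\beta t+\re(\gamma G(t))\big)\dd t\Big|\ge\kappa|\gamma|\qquad(\alpha,\beta\in\R,\ \gamma\in\mathbb C).
\end{equation}

Let $U=F_{p_z}-F_{p_{z'}}$, and expand it by \eqref{eq:cdf} on an interval $I\in\cI_j$. Terms from levels $i<j$ are affine on $I$. Terms from levels $i>j$ average to zero on every child of $I$, because $\int G=0$. The values of $U_{j+1}-U_j$ on $I$ are therefore the averages, over the children of $I$, of an affine function plus $(2a/Z)8^{-j}\re((\gamma_I-\gamma'_I)G_I)$. By \eqref{eq:kappa},
\[
\omega_j\ge\kappa a\,8^{-j}|\gamma_I-\gamma'_I|\quad\text{on }I.
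\]
Together with \eqref{eq:zeta} and \eqref{eq:gamma}, this gives
\[
\Big(\sum_{j<J}\omega_j^2\Big)^{1/2}\ge\frac{\kappa a}{4}\cdot\frac2q\sqrt{\frac J{200}}=\frac{\kappa}{80\sqrt{200}\,q}\quad\text{on }B.
\]
Lemma~\ref{lem:weak} and \eqref{eq:q} now yield $d_1(p_z,p_{z'})=\int|U|\ge c/q\ge cJ/k$. This holds for every pair in the supports of $Q^+$ and $Q^-$, so $d_2(Q^+,Q^-)\ge cJ/k$. As $J\ge\log_{16}(k+1)$, Proposition~\ref{prop:char} gives the lower bound.

\medskip
\emph{Case (i), one label.} Suppose $M_1(Q)=M_1(Q')=\mu$. For $u,v\in[0,1]$ we have $|u-v|\le u+v-2uv$. The independent coupling thus gives $d_2(Q,Q')\le\int_0^12F_\mu(1-F_\mu)\le1/2$. Equality holds for the extremal pair of Theorem~\ref{thm:class} on the two labels $0$ and $1$.

\medskip
\emph{Case (ii), upper bound.} Let $J=\lfloor D^{-1}\log_2k\rfloor$, so that $2^{JD}\le k$ and $2^{-J}\le2k^{-1/D}$. If $J=0$, the claim follows from $d_2\le1$. Otherwise, let $\mathcal C_j$ be the nested partitions of $[0,1]^D$ into dyadic cubes of side $2^{-j}$.

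For a $1$-Lipschitz function $g$, let $g_j$ take on each cube of $\mathcal C_j$ the value of $g$ at its centre. Then $g_0$ is constant, $|g_j-g_{j-1}|\le2^{-j}$ and $|g-g_J|\le2^{-J-1}$. By duality,
\[
d_1(p,p')\le2^{-J}+\sum_{j=1}^J2^{-j}\sum_{A\in\mathcal C_j}|p(A)-p'(A)|.
\]
Put $b_j=2^{-(J-j+1)/2}$ and $\phi(y)_A=b_j1_{\{y\in A\}}$ for $A\in\mathcal C_j$, $1\le j\le J$. Then $|\phi(y)|\le1$. Take $\eta=2^{-J}$ and $\|u\|=\sum_j2^{-j}b_j^{-1}\sum_{A\in\mathcal C_j}|u_A|$. Since $D\ge2$,
\[
w\le\sum_{j=1}^J2^{j(D-1)}2^{(J-j+1)/2}\le5\cdot2^{J(D-1)}\le5k\,2^{-J}.
\]
Theorem~\ref{thm:width} gives $\rho_k\le C2^{-J}\le Ck^{-1/D}$.

\medskip
\emph{Case (ii), lower bound.} Let $\ell=\lfloor k^{1/D}\rfloor$. The grid $\{0,1/\ell,\dots,1\}^D$ has $K\ge k+1$ points. For measures on this grid, $d_1$ is at least $1/\ell$ times the total variation distance. The pair constructed for Theorem~\ref{thm:class} therefore gives $\rho_k\ge1/(8e\ell)\ge k^{-1/D}/(8e)$.
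\end{proof}

For small $\varepsilon$, distortion $\varepsilon$ in bounded scalar regression thus takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ labels per instance. The argument based on empirical measures asks for order $\varepsilon^{-2}$. That argument does give the correct exponent when $D\geq2$, with a logarithmic loss for $D=2$.

The theorem also covers $\cY=\R$, the regression setting of \citet{BHW}. A loss on $\R$ restricts to a loss on every interval $[0,b]$, and $\rho_k([0,b])=b\,\rho_k([0,1])$ by scaling. Hence, for any loss and any finite $k$, there are beliefs for which arbitrarily distant reports do at least as well as the truth.

\section{Conclusion}

No loss with a fixed number of labels is strictly proper for second-order distributions, and we have determined the size of this failure up to universal constants. Among all losses, one can do no better than to apply a strictly proper first-order loss to the predicted joint law of the labels. In particular, a regulariser cannot push the distortion below $\rho_k$.

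Two limits of these results should be kept in mind. They are worst-case statements over all beliefs, and fewer labels may suffice within a parametric family: for Dirichlet beliefs, two are enough \citep[Theorem~4]{FCK}. They also concern exact expected losses, and do not say how many training instances are needed to approach the optimal distortion.

\appendix

\section{List of Symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
$k$, $K$, $D$ & labels per instance, number of classes, output dimension\\
$\PP_1(\cY)$, $\PP_2(\cY)$ & first-order and second-order distributions\\
$d_0$, $d_1$, $d_2$ & distances on $\cY$, $\PP_1(\cY)$ and $\PP_2(\cY)$\\
$M_k(Q)$ & joint law of $k$ labels under the belief $Q$\\
$L_2$, $S_2$ & second-order loss and its scoring rule\\
$\dis(L_2)$, $\rho_k(\cY)$ & distortion of a loss, optimal distortion\\
$\phi$, $w$ & feature map, expected seminorm of a standard Gaussian\\
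$\delta$, $\Leb$, $\#$ & Dirac measure, Lebesgue measure, cardinality\\
\bottomrule
\end{tabular}
\end{center}

\section{Missing Proofs of Section~\ref{sec:second}}\label{app:second}

\subsection{Proof of Proposition~\ref{prop:char}}

\begin{proof}
Let $M_k(Q)=M_k(Q')$. For any loss, the functions $S_2(\cdot,Q)$ and $S_2(\cdot,Q')$ coincide. After exchanging $Q$ and $Q'$ if necessary, we therefore have $S_2(Q',Q)\le S_2(Q,Q)$. So the distortion is at least $d_2(Q,Q')$.

For the stated loss, $S_2(\hat Q,Q)=S_1(M_k(\hat Q),M_k(Q))$. Since $S_1$ is strictly proper, $S_2$ is proper, and $S_2(\hat Q,Q)\le S_2(Q,Q)$ holds exactly when $M_k(\hat Q)=M_k(Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

We first approximate complex exponentials by bounded polynomials. We then deduce that two beliefs with the same law of $k$ labels are close after Gaussian smoothing, and finally sum over smoothing scales. The first lemma uses the classical Jackson kernel.

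\begin{lemma}\label{lem:uni}
For $\lambda>0$ and an integer $n\ge1$, there is a complex polynomial $P$ of degree at most $n$ such that, for all $t\in[0,1]$,
\[
|P(t)|\le1\qquad\text{and}\qquad|P(t)-e^{\ii\lambda t}|\le\frac{C\lambda(1+\lambda t)}{n^2}.
\]
\end{lemma}

\begin{proof}
If $\lambda>n^2$, take $P=1$. Otherwise let $r=\lfloor n/3\rfloor+1$, and let $\Theta$ have density proportional to $(\sin r\theta/\sin\theta)^6$ on $[-\pi/2,\pi/2]$. This function is an even trigonometric polynomial in $2\theta$ of degree $3(r-1)\le n$. It is at least $(2r/\pi)^6$ for $|\theta|\le\pi/(2r)$, and at most $\min\{r,\pi/(2|\theta|)\}^6$ on the whole interval. Integrating these bounds gives $\E\Theta^2\le C/n^2$ and $\E\Theta^4\le C/n^4$.

Let $f(\theta)=\exp(\ii\lambda\sin^2\theta)$. The convolution $\E f(\theta+\Theta)$ is an even trigonometric polynomial in $2\theta$ of degree at most $n$. So it equals $P(\sin^2\theta)$ for a polynomial $P$ of degree at most $n$, and $|P|\le1$ on $[0,1]$.

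With $t=\sin^2\theta$, we have
\[
|f''(\theta+u)|\le2\lambda+4\lambda^2\sin^2(\theta+u)\le2\lambda+8\lambda^2t+8\lambda^2u^2.
\]
Taylor's formula and $\E\Theta=0$ give $|P(t)-e^{\ii\lambda t}|\le C(\lambda/n^2+\lambda^2t/n^2+\lambda^2/n^4)$. The last term is at most the first, because $\lambda\le n^2$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $\phi$ be as in Theorem~\ref{thm:width}, $s>0$, and $n\ge1$ an integer. There are polynomials $P_v$ on $\PP_1(\cY)$, for $v\in\R^m$, of degree at most $n$ and modulus at most one, such that $P_v(p)$ is jointly measurable and, for $V\sim\mathrm N(0,s^2I_m)$ and every $p$,
\[
\Big(\E\big|P_V(p)-e^{\ii V\cdot\phi(p)}\big|^2\Big)^{1/2}\le C\Big(\frac{s^2}{n^2}+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
For $n<6$ take $P_v=1$. Otherwise choose the integer $R\ge0$ with $2^R\le n^{1/6}<2^{R+1}$, and let $n_r=\lfloor n2^{-r-2}\rfloor$ for $0\le r\le R$. Then $n_r\ge1$, $n_r\ge n2^{-r-3}$ and $2\sum_rn_r\le n$.

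Given $v$, put $g(y)=v\cdot\phi(y)$ and write $g=g_0+\dots+g_R+g_\infty$, where
\[
g_0=g1_{\{|g|\le s\}},\qquad g_r=g1_{\{2^{r-1}s<|g|\le2^rs\}}\quad(1\le r\le R),\qquad g_\infty=g1_{\{|g|>2^Rs\}}.
\]
Let $g_r^+$ and $g_r^-$ be the positive and negative parts of $g_r$. Let $A_r$ be the polynomial of Lemma~\ref{lem:uni} for $\lambda=2^rs$ and degree $n_r$. Define
\[
P_v(p)=\prod_{r=0}^RA_r\Big(\frac{\langle p,g_r^+\rangle}{2^rs}\Big)\,\overline{A_r\Big(\frac{\langle p,g_r^-\rangle}{2^rs}\Big)}.
\]
All arguments lie in $[0,1]$, so $|P_v|\le1$. The degree is at most $n$. Joint measurability holds because $\phi$ takes finitely many values.

Two products of factors of modulus at most one differ by at most the sum of the differences of their factors. Hence
\begin{equation}\label{eq:bands}
\big|P_v(p)-e^{\ii\langle p,g\rangle}\big|\le\frac{Cs}{n^2}\sum_{r=0}^R8^r\big(1+\langle p,|g_r|\rangle\big)+\langle p,|g_\infty|\rangle.
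\end{equation}

Now let $v=V$. For each $y$, the variable $g(y)$ is a centred Gaussian with variance at most $s^2$. Thus, for $t>0$,
\[
\E\big[g(y)^21_{\{|g(y)|>ts\}}\big]\le\frac{\E g(y)^{26}}{(ts)^{24}}\le Cs^2t^{-24}.
\]
By Minkowski's integral inequality, $\langle p,|g_r|\rangle$ has $L^2$-norm at most $Cs2^{-12r}$; for $r=0$ this follows directly from $|g_0|\le s$. Likewise, $\langle p,|g_\infty|\rangle$ has $L^2$-norm at most $Cs2^{-12R}\le Cs/n^2$.

Since $\sum_{r\le R}8^r\le2\sqrt n$, the right-hand side of \eqref{eq:bands} has $L^2$-norm at most $C(sn^{-3/2}+s^2n^{-2})$. Finally, $2sn^{-3/2}\le s^2n^{-2}+n^{-1}$.
\end{proof}

For the rest of this subsection, fix $Q,Q'$ with $M_k(Q)=M_k(Q')$. For a function $f$ on $\R^m$, write
\[
\Lambda(f)=\int f(\phi(p))\dd(Q-Q')(p),\qquad f_\sigma(u)=\E f(u+\sigma\xi).
\]

\begin{lemma}\label{lem:smooth}
For every bounded measurable $b:\R^m\to\R$ and every $\sigma>0$,
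\[
|\Lambda(b_\sigma)|\le C\Big(\frac1{\sigma^2k^2}+\frac1k\Big)\sup|b|.
\]
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $n=\lfloor k/2\rfloor\ge1$. Let $\psi$ be the square root of the density of $\mathrm N(0,\sigma^2I_m)$. Its unitary Fourier transform
\[
\hat\psi(v)=(2\pi)^{-m/2}\int e^{\ii v\cdot u}\psi(u)\dd u
\]
is the square root of the density of $\mathrm N(0,s^2I_m)$, where $s=1/(2\sigma)$. The translate $\psi_p=\psi(\cdot-\phi(p))$ has transform $\hat\psi(v)e^{\ii v\cdot\phi(p)}$.

With the polynomials of Lemma~\ref{lem:phase}, define
\[
\chi_p(u)=(2\pi)^{-m/2}\int e^{-\ii v\cdot u}\hat\psi(v)P_v(p)\dd v.
\]
By Plancherel's theorem, $\|\chi_p\|_{L^2}\le1$ and $\|\psi_p-\chi_p\|_{L^2}\le\epsilon$, where $\epsilon=C(\sigma^{-2}k^{-2}+k^{-1})$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:L1}
\int\big|\psi_p^2-|\chi_p|^2\big|\le2\epsilon\qquad\text{for every }p.
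\end{equation}

For fixed $u$, the number $|\chi_p(u)|^2$ is the integral of $P_v(p)\overline{P_{v'}(p)}$ against an integrable function of $(v,v')$ that does not depend on $p$. Each such product is a polynomial in $p$ of degree at most $2n\le k$ and modulus at most one. By Fubini's theorem, $\int|\chi_p(u)|^2\dd(Q-Q')(p)=0$. Since $b_\sigma(\phi(p))=\int b\,\psi_p^2$, it follows that
\[
\Lambda(b_\sigma)=\iint b(u)\big(\psi_p(u)^2-|\chi_p(u)|^2\big)\dd u\dd(Q-Q')(p).
\]
By \eqref{eq:L1}, this is at most $4\epsilon\sup|b|$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $F$ be $1$-Lipschitz for $d_1$, and hence bounded. Define
\[
f(u)=\inf_{p}\big\{F(p)+\|u-\phi(p)\|\big\}.
\]
Then $|f(u)-f(u')|\le\|u-u'\|$, and the hypothesis gives $F(p)-\eta\le f(\phi(p))\le F(p)$. By \eqref{eq:KR} and Proposition~\ref{prop:char}, it suffices to show that $|\Lambda(f)|\le Cw/k$.

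Let $J=\lceil\log_2k\rceil$ and $\sigma_j=2^j/k$, so that $1\le\sigma_J<2$. We treat the three parts of
\[
f=(f-f_{\sigma_0})+\sum_{j=0}^{J-1}(f_{\sigma_j}-f_{\sigma_{j+1}})+f_{\sigma_J}
\]
in turn. We have $|f-f_\sigma|\le\sigma w$ for every $\sigma>0$, so $|\Lambda(f-f_{\sigma_0})|\le2w/k$.

Next, $f_{\sigma_j}-f_{\sigma_{j+1}}=b_{\sigma_j}$ for $b=f-f_{\sqrt3\sigma_j}$, and $|b|\le\sqrt3\sigma_jw$. By Lemma~\ref{lem:smooth},
\[
\sum_{j<J}\big|\Lambda(f_{\sigma_j}-f_{\sigma_{j+1}})\big|\le Cw\sum_{j<J}\frac{2^j}k\Big(4^{-j}+\frac1k\Big)\le\frac{Cw}k.
\]

It remains to treat $f_\sigma$ for $\sigma=\sigma_J\ge1$. Let $v$ be a Euclidean unit vector, and write $\xi=(\xi\cdot v)v+\xi_\perp$. Jensen's inequality, applied conditionally on $\xi\cdot v$, gives $w\ge\sqrt{2/\pi}\,\|v\|$.

The function $t\mapsto f_\sigma(tv)$ is the convolution of the $\|v\|$-Lipschitz function $t\mapsto\E f(tv+\sigma\xi_\perp)$ with the density of $\mathrm N(0,\sigma^2)$. The $k$th derivative of this density has $L^1$-norm at most $\sigma^{-k}\sqrt{k!}$, because the $k$th monic Hermite polynomial has second moment $k!$ under $\mathrm N(0,1)$. So the derivative of order $k+1$ of $t\mapsto f_\sigma(tv)$ is bounded by $Cw\sqrt{k!}$.

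Let $T$ be the Taylor polynomial of $f_\sigma$ of degree $k$ at the origin. Applying the last bound along every direction $v$ gives
\[
\sup_{|u|\le1}|f_\sigma(u)-T(u)|\le\frac{Cw\sqrt{k!}}{(k+1)!}\le\frac{Cw}k.
\]
We have $|\phi(p)|\le1$, and $\Lambda(T)=0$ because $T(\phi(p))$ is a polynomial in $p$ of degree at most $k$. Hence $|\Lambda(f_\sigma)|\le Cw/k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Since $\dim V<\#A$, some nonzero signed measure on $A$ annihilates $V$. Its total mass is zero, because $V$ contains the constants. Its positive and negative parts thus have disjoint supports and the same nonzero mass. Dividing both by this mass gives the two measures.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:code}}

\begin{proof}
Let $v=\sum_{i\le n/10}\binom ni$. The binary entropy of $1/10$ is less than $0.47$, so the entropy bound for binomial sums gives $v\le2^{0.47n}$. Let $A\subset\{\pm1\}^n$ be a maximal set with pairwise Hamming distances greater than $n/10$. The balls of radius $n/10$ around its points cover the cube, so $\#A\ge2^n/v>v$. The products of at most $n/10$ coordinates, including the empty product, span a space of dimension at most $v$. Apply Lemma~\ref{lem:split}.
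\end{proof}

\subsection{Proof of Lemma~\ref{lem:weak}}

\begin{proof}
Define $\Phi(t)=t^2/(4\lambda)$ for $|t|\le2\lambda$, and $\Phi(t)=|t|-\lambda$ otherwise. This function is convex and continuously differentiable, and $0\le\Phi(t)\le|t|$. For all real $t$ and $u$,
\[
\Phi(t+u)-\Phi(t)-\Phi'(t)u\ge1_{\{|t|\le\lambda\}}\frac{\min\{u^2,\lambda^2\}}{4\lambda}.
\]
Indeed, the left-hand side is nonnegative, equals $u^2/(4\lambda)$ when $|t|,|u|\le\lambda$, and does not decrease as $u$ moves away from zero.

Apply this with $t=U_j$ and $u=U_{j+1}-U_j$, and integrate over $[0,1)$. The linear term vanishes, since $(U_j)$ is a martingale. On each interval of $\cI_j$, the functions $U_j$ and $\omega_j$ are constant, and $|U_{j+1}-U_j|=\omega_j$ on at least one of the eight children. Summing over $j$ gives
\[
\int|U|\ge\int\Phi(U_J)\ge\frac1{32\lambda}\int\sum_{j<J}1_{\{|U_j|\le\lambda\}}\min\{\omega_j^2,\lambda^2\}.
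\]
Let $A=\{\sum_{j<J}\omega_j^2\ge\lambda^2\}$. The last integrand is at least $\lambda^2$ on $A\cap\{\max_{j<J}|U_j|\le\lambda\}$. By Doob's inequality, $\Leb\{\max_{j<J}|U_j|>\lambda\}\le\lambda^{-1}\int|U|$. Therefore
\[
\int|U|\ge\frac\lambda{32}\Big(\Leb(A)-\frac1\lambda\int|U|\Big),
\]
which rearranges to the claim.
\end{proof}

\end{document}
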